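# Mixing Phases and Metastability for the Quantum Glauber Dynamics on the Transverse-Field $p$-Spin Curie-Weiss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixing phases of the classical $p$-spin Curie-Weiss model are governed by the stationary points of a free energy function. We establish the corresponding phase diagram in a transverse field, for all values of the parameters. The dynamics is the quantum Gibbs sampler of Chen, Kastoryano and Gilyén with Gaussian weights and single-site jumps, each of the $N$ sites being updated at a rate of order one. If the free energy function has several local maximizers, the worst-case mixing time in trace distance is $\exp(\Omega(N))$. Otherwise, let $k$ be the largest order of its stationary points. The mixing time is then $\Theta(\log N)$ for $k=2$, and $\Theta(N^{1-2/k})$ for $k\ge3$. In particular, it is $\Theta(\sqrt N)$ on the critical line of the quantum Curie-Weiss model. These results follow from a theorem for polynomial mean-field Hamiltonians of any local dimension, under explicit conditions on the stationary points. Finally, if the global maximizer is unique and nondegenerate, the dynamics started from the corresponding product state reaches any fixed accuracy in constant time, even in the presence of metastable states.

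## 1. Introduction

Spin systems with higher-order interactions are basic examples of first-order phase transitions. In a transverse field, they are also standard test cases for quantum algorithms [13]. Preparing their thermal states is the quantum form of simulating from an Ising model. The natural method is again a Markov evolution with the desired equilibrium, whose cost is measured by its mixing time.

Fix $q\ge2$ and put $n=q^2-1$. Let $\sigma^0=1,\sigma^1,\dots,\sigma^n$ be Hermitian $q\times q$ matrices with $\operatorname{tr}\sigma^a\sigma^b=q\delta_{ab}$. We identify a Hermitian matrix $m$ of trace one with the vector $(m_a)=(\operatorname{tr}m\sigma^a)\in\mathbb R^n$, and denote the set of density matrices by $\Omega$. On $(\mathbb C^q)^{\otimes N}$, the mean magnetizations are $M^a=N^{-1}\sum_i\sigma_i^a$. For a real polynomial $F$, let $F(M)$ be obtained by symmetrizing each monomial. The *quantum Curie-Weiss model* with interaction $F$ is
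$$\rho=\frac{e^{-\mathcal H}}{\operatorname{tr}e^{-\mathcal H}},\qquad \mathcal H=-NF(M).$$
The inverse temperature is absorbed in $F$. The transverse-field $p$-spin model is the case of Pauli matrices and
$$F(m)=\beta m_z^p+hm_z+\gamma m_x.\tag{1.1}$$

For an operator $X$, write $X(t)=e^{i\mathcal Ht}Xe^{-i\mathcal Ht}=\sum_\nu e^{i\nu t}X_\nu$. The *quantum Glauber dynamics* is the sampler of Chen, Kastoryano and Gilyén [7] with Gaussian weights. Up to a constant time change, it is defined by
$$J_i^a(E)=e^{-(E+1)^2/4}\int e^{-t^2-iEt}\sigma_i^a(t)\,dt,\qquad D=\sum_{i,a}\int J_i^a(E)^\dagger J_i^a(E)\,dE,$$
$$LX=i[G,X]+\sum_{i,a}\int J_i^a(E)^\dagger XJ_i^a(E)\,dE-\frac12\{D,X\},\qquad G=\frac i2\sum_\nu\tanh(\nu/4)D_\nu,$$
where $1\le a\le n$. The semigroup $P_t=e^{tL}$ is reversible with respect to $\rho$ in the KMS sense [7]. One unit of time corresponds to order $N$ updates. Writing $\omega_t=P_t^*\omega$, we set
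$$t_{\rm mix}(\epsilon)=\inf\Big\{t:\ \sup_\omega\tfrac12\|\omega_t-\rho\|_{\rm tr}\le\epsilon\Big\}.$$
The supremum is over all states, including entangled ones.

The classical problem is well understood. Levin, Luczak and Peres [14] found the critical order $N^{3/2}$, counted in updates, for the $2$-spin model. Cuff et al. [8] found the order $N^{4/3}$ at the spinodal point of the mean-field Potts model. Our starting point is the work of Samanta, Mukherjee and Zhang [16] on (1.1) with $\gamma=0$. They identified three regions, with mixing times $\Theta(N\log N)$, $\Theta(N^{3/2})$ and $e^{\Omega(N)}$, in terms of the *local* maximizers of the free energy function.

For noncommuting Hamiltonians, logarithmic mixing is known at sufficiently high temperature for large classes of models [4, 15]. A constant spectral gap is known for spin chains [5], and slow mixing follows from bottleneck inequalities [11]. Closest to our setting, Huang [12] studies slow mixing for the quantum Curie-Weiss model and derives an effective Fokker-Planck equation. For metastability in the mean-field interchange model, see [10] and its references. To our knowledge, these works do not give the order of the mixing time throughout the fast phase of (1.1), or on its boundary.

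To describe the phases, define
$$H(m)=F(m)-\operatorname{tr}m\log m,\qquad m\in\Omega.$$
Its stationary points are the solutions of $m\propto\exp F'(m)$, where $F'=\sum_a(\partial F/\partial m_a)\sigma^a$. A stationary point $\bar m$ has *order* $k\ge2$ if $H=H(\bar m)-x^k-|y|^2$ in some smooth local coordinates $(x,y)\in\mathbb R\times\mathbb R^{n-1}$. It is a local maximizer for even $k$ and an inflection point for odd $k$. We call $\bar m$ *admissible* if it has an order and is a strict local maximizer of $H$ on its own unitary orbit. The last condition is automatic for even $k$.

1. $F$ is **locally regular** if $H$ has only one stationary point, and this point has order $2$.
2. $F$ is **locally critical** if some set $\{H\ge c\}$ is disconnected. This holds whenever $H$ has two strict local maximizers.
3. $F$ is **$k$-special**, for $k\ge3$, if all stationary points are admissible, exactly one has even order, and the largest order is $k$.

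We show that these classes have logarithmic, at least exponential, and power-law mixing times, respectively. They exhaust the parameter space of (1.1).

The classical proofs use a birth-and-death chain and couplings, neither of which is available here. We first show that the dynamics forgets the labels of the sites in logarithmic time. We then prove gradient estimates for permutation-invariant observables, valid up to times of order $N$. This uses the method of Bakry and Émery [3] (see [17] for quantum versions), with norms related to the quantum Lipschitz constant of [9].

There is one further difficulty. The time kernel of $G$ decays only exponentially, while mean-field trajectories can separate at a faster exponential rate. We therefore use a smooth drift only near admissible stationary points, and an entropy production formula elsewhere.

## 2. Main Results

**Theorem 2.1.** *For every $q\ge2$, every real polynomial $F$ and every $\epsilon\in(0,\frac12)$, the following hold.*

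1. *If $F$ is locally regular, then $t_{\rm mix}(\epsilon)=\Theta(\log N)$, and the spectral gap of $L$ is bounded below uniformly in $N$.*
2. *If $F$ is locally critical, then $t_{\rm mix}(\epsilon)\ge e^{\Omega(N)}$.*
3. *If $F$ is $k$-special, then $t_{\rm mix}(\epsilon)=\Theta_\epsilon(N^{1-2/k})$.*

For (1.1), the phase can be read from a function of one variable:
$$H_{\beta,h,\gamma,p}(x)=\beta x^p+hx-\sup_{u\in\mathbb R}\Big\{ux-\log\cosh\sqrt{u^2+\gamma^2}\Big\},\qquad |x|<1.$$
The order of one of its stationary points is that of the first nonvanishing derivative.

**Corollary 2.2.** *Let $p\ge2$, $\beta>0$, $h,\gamma\in\mathbb R$ and $\epsilon\in(0,\frac12)$. If $H_{\beta,h,\gamma,p}$ has several local maximizers, then $t_{\rm mix}(\epsilon)\ge e^{\Omega(N)}$. Otherwise, let $k$ be the largest order of its stationary points. Then $t_{\rm mix}(\epsilon)$ is $\Theta(\log N)$ if $k=2$, and $\Theta(N^{1-2/k})$ if $k\ge3$.*

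*In particular, for $p=2$ and $h=0$, the mixing time is $\Theta(\log N)$, $\Theta(\sqrt N)$ or $e^{\Omega(N)}$ according as $2\beta\tanh(\gamma)/\gamma$ is less than, equal to or greater than $1$.*

Here $\tanh(\gamma)/\gamma=1$ at $\gamma=0$. As in the classical model, metastable states can be avoided by a suitable start.

**Theorem 2.3.** *Suppose that $H$ has a unique global maximizer $m_*$, and that it has order $2$. There are constants $c,C>0$ such that, uniformly in $t\ge0$ as $N\to\infty$,*
$$\|P_t^*(m_*^{\otimes N})-\rho\|_{\rm tr}\le Ce^{-ct}+o(1).$$

No assumption is made here on the other stationary points. Theorem 2.1 is proved in Section 3, Theorem 2.3 in Section 4, and Corollary 2.2 in Appendix A.

## 3. Proof of Theorem 2.1

We collect the common estimates first, and then treat the three phases in turn.

Throughout, $f=-H$, $|X|^2=X^\dagger X$, and *symmetric* means invariant under permutations of the sites. Constants do not depend on $N$. *Smooth* means $C^r$ and *negligible* means $O(N^{-K})$, where $r$ and $K$ are as large as needed. Each step costs finitely many derivatives and powers of $N$. Neighborhoods of stationary points are chosen after $r$ and $K$.

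### 3.1. Smooth observables

For a smooth function $a(m)=\int\hat a(\xi)e^{i\xi\cdot m}d\xi$, put
$$\operatorname{Op}(a)=\int\hat a(\xi)e^{i\xi\cdot M}d\xi.$$
This is the Weyl calculus [1]. By the Paley-Wiener theorem, $\operatorname{Op}(a)$ depends only on $a$ near $\Omega$. Also $\operatorname{Op}(F)=F(M)$. A *smooth observable with symbol $a$* is a sequence equal to $\operatorname{Op}(a+a_N/N)$ up to a negligible error, with $a_N$ bounded in $C^r$. The next two lemmas are proved in Appendix C.

**Lemma 3.1.**

*(a) Products of smooth observables are smooth, and their symbols multiply. If $A,B$ are smooth, so is $N[A,B]$. If $a,a'$ have disjoint supports, then $\operatorname{Op}(a)\operatorname{Op}(a')$ is negligible.*

*(b) If $a\ge0$ near $\Omega$, then $\operatorname{Op}(a)\ge-O(1/N)$, also for matrix-valued $a$. For real $a$ and smooth $\psi$,*
$$\psi(\operatorname{Op}a)=\operatorname{Op}(\psi\circ a)+O(1/N),\qquad \operatorname{tr}(m^{\otimes N}\operatorname{Op}a)=a(m)+O(1/N).$$

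*(c) If $g$ is a real polynomial and $a$ vanishes near $\{g\le0\}$, then $\operatorname{Op}(a)\mathbf 1\{\operatorname{Op}g<0\}$ is negligible.*

*(d) Let $\dot U_t=iF'(m_t)U_t$, where $U_0=1$ and $m_t=U_tmU_t^\dagger$. If $A$ is smooth with symbol $a$, then $A(t)$ is smooth with symbol $a(m_t)$. Up to a negligible error, $\sigma_i^a(t)=\sum_b\sigma_i^bR_{ab}(t)$, where the $R_{ab}(t)$ and their time derivatives are smooth and independent of $i$. The resulting matrix symbol of $\sigma_i^a(t)$ is $U_t^\dagger\sigma^aU_t$. All bounds grow at most like $e^{C|t|}$.*

We identify a symmetric operator $X$ with the homogeneous polynomial $\check X(m)=\operatorname{tr}(m^{\otimes N}X)$ in $m_0=\operatorname{tr}m,m_1,\dots,m_n$. Its partial derivatives are then symmetric operators on fewer sites. Let $\|X\|_j$ be the largest operator norm among its derivatives of orders $0,\dots,j$ in $m_1,\dots,m_n$.

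For a linear map $T$ on one-site matrices, put $d(T)=\sum_iT_i$. The maps $d(T)$ with $T1=0$ are spanned by $m_a\partial/\partial m_b$, with $a\ge0$ and $b\ge1$. We list these as $d_\alpha$, and put $\partial_b=m_0\partial/\partial m_b$.

Let $\mathfrak K$ be the algebra of maps on symmetric operators generated by the $N^{-1}d(T)$ and by left and right multiplication by smooth observables. We allow negligible errors, and integrals of such maps with integrable bounds. A *first-order operator* is a map $\mathcal D\in N\mathfrak K$ for which $\mathcal D1$ is smooth. Finally, set
$$v_m(\omega)^2=\operatorname{tr}(\omega|M-m|^2)+N^{-1}.$$

**Lemma 3.2.** *Let $X$ be symmetric.*

*(a) The norm $\|X\|_j$ is comparable to $\max_{0\le l\le j}\|d_{\alpha_1}\cdots d_{\alpha_l}X\|$, and $\|X\|_{j+1}\lesssim N\|X\|_j$.*

*(b) We have $N[\mathfrak K,\mathfrak K]\subset\mathfrak K$. Each $\mathcal K\in\mathfrak K$ is bounded, preserves smooth observables, and satisfies $\mathcal KX=(\mathcal K1)X+O(\|X\|_1/N)$.*

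*(c) A first-order operator has an expansion*
$$\mathcal DX=B_0X+\sum_bB_b\,\partial_bX+\frac1N\sum_{\alpha,\alpha'}C_{\alpha\alpha'}d_\alpha d_{\alpha'}X+O\Big(\frac{\|X\|_1}N+\frac{\|X\|_3}{N^2}\Big),\tag{3.1}$$
*with $B_0=\mathcal D1$, smooth $B_b$ and bounded $C_{\alpha\alpha'}$. On symbols, $\mathcal D$ acts as the differential operator whose coefficients are the symbols of the $B_b$. We call this operator the symbol of $\mathcal D$.*

*(d) For every symmetric state $\omega$ and every $m\in\Omega$,*
$$|\operatorname{tr}\omega X-\check X(m)|\lesssim v_m(\omega)\|X\|_1+\|X\|_2/N.$$

In particular, $\|\mathcal DX\|\lesssim\|X\|_1$, and the last two terms of (3.1) are $O(\|X\|_2/N)$. The commutator of two first-order operators is first-order, and its symbol is the commutator of their symbols.

### 3.2. Estimates for the dynamics

Integration in $E$ gives $\int J^\dagger XJ\,dE=\sum_{\nu,\nu'}\alpha(\nu,\nu')\sigma_{-\nu}X\sigma_{\nu'}$, where $\sigma=\sigma_i^a$ and
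$$\alpha(\nu,\nu')\propto\exp\Big(-\frac{\nu+\nu'}4-\frac{(\nu+\nu')^2}{16}-\frac{(\nu-\nu')^2}8\Big).$$
The kernel $\kappa=\alpha/(e^{-\nu/2}+e^{-\nu'/2})$ is symmetric and even. Collecting terms, we obtain
$$LX=\sum_{i,a}\sum_{\nu,\nu'}\kappa(\nu,\nu')\Big(e^{-\nu/2}\sigma_{-\nu}[X,\sigma_{\nu'}]-e^{\nu/2}[X,\sigma_{\nu'}]\sigma_{-\nu}\Big).\tag{3.2}$$
Thus $LX$ is an integral of the operators $\sigma(s)[X,\sigma(t)]$ and $[X,\sigma(t)]\sigma(s)$. By shifting contours, the kernels are $O(e^{-2|s|-2|t|})$. Define
$$\Gamma(X)=\sum_{i,a}\int|[J_i^a(E),X]|^2dE=L(X^\dagger X)-(LX)^\dagger X-X^\dagger LX.$$

**Lemma 3.3.** *For symmetric $X$ and small $\varepsilon>0$,*
$$|d_\alpha X|^2\le C_\varepsilon N\Gamma(X)+C\varepsilon^2\|X\|_1^2,\qquad |d_\alpha X|^2\lesssim N\Gamma(X)+N^{-2}\|X\|_2^2.\tag{3.3}$$

*Proof.* Integrate $J_i^a(E)$ against $e^{(E+1)^2/4}\psi(\varepsilon E)$, where $\psi$ is an even bump function, and normalize. This produces Hermitian operators
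$$\sigma_i^{a,\varepsilon}=\int\varphi_\varepsilon(t)\sigma_i^a(t)\,dt=\sigma_i^a+O(\varepsilon),\qquad\int\varphi_\varepsilon=1,\quad\int|t|e^{C|t|}|\varphi_\varepsilon|\lesssim\varepsilon.$$
By the Cauchy-Schwarz inequality, $\sum_{i,a}|[\sigma_i^{a,\varepsilon},X]|^2\le C_\varepsilon\Gamma(X)$. For the same reason, for some $c_\varepsilon>0$,
$$X\mapsto\int J_i^a(E)^\dagger XJ_i^a(E)\,dE-c_\varepsilon\sigma_i^{a,\varepsilon}X\sigma_i^{a,\varepsilon}\quad\text{is completely positive.}\tag{3.4}$$

Every one-site map that annihilates $1$ has the form $z\mapsto\sum_ac_a[\sigma^a,z]$, with matrices $c_a$. Hence $d_\alpha X=\sum_{i,a}c_{a,i}[\sigma_i^a,X]$. Define $d_\alpha^\varepsilon$ by replacing $\sigma_i^a$ with $\sigma_i^{a,\varepsilon}$. Then $|d_\alpha^\varepsilon X|^2\le C_\varepsilon N\Gamma(X)$. By Lemma 3.1(d), $\varepsilon^{-1}(d_\alpha^\varepsilon-d_\alpha)$ is first-order, uniformly in $\varepsilon$. This proves the first inequality.

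Next, (3.1) gives $\partial_c^\varepsilon X=\sum_b(\delta_{cb}+O(\varepsilon))\partial_bX+O(\|X\|_2/N)$. For a fixed small $\varepsilon$, invert this matrix of operators to bound $|\partial_bX|^2$. Applying (3.1) to $d_\alpha$ gives the second inequality. ∎

The next lemma reduces the problem to symmetric states, for every $F$.

**Lemma 3.4.** *If $X$ is Hermitian and $\|X\|\le1$, then $P_tX$ is within $2Ne^{-ct}$ of its average over permutations.*

*Proof.* Let $V$ be the swap of sites $1$ and $2$, and let $\mathcal E_i$ be the normalized partial trace over site $i$. Suppose first that $VXV=-X$. Then $\|X\cos\theta+V\sin\theta\|\le1$ for all $\theta$, so $\langle X\rangle^2+\langle V\rangle^2\le1$ in every state. Since $\mathcal E_iV=1/q$, homogeneity gives
$$\|\mathcal E_iX\|\le\sqrt{1-q^{-2}}\,\|X\|,\qquad i=1,2.$$
The map $\Phi_iX=q^{-2}(X+\sum_a\sigma_i^{a,\varepsilon}X\sigma_i^{a,\varepsilon})$ is within $O(\varepsilon)$ of $\mathcal E_i$. By (3.4), $L'=L-c_\varepsilon(\Phi_1+\Phi_2)$ generates a completely positive semigroup. Evaluating on $1$ gives $\|e^{tL'}\|\le e^{-2c_\varepsilon(1-C\varepsilon)t}$.

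Now $P_tX$ also anticommutes with $V$. Duhamel's formula and Gronwall's inequality therefore give $\|P_tX\|\le e^{-ct}\|X\|$, for small $\varepsilon$. For general $X$, apply this to $X-VXV$. The lemma follows because each permutation is a product of at most $N$ transpositions. ∎

We now describe the drift. The proof is in Appendix B.

**Lemma 3.5.** *Let $Z$ be a finite set of admissible stationary points. There are a neighborhood $\mathcal U$ of $Z$ and a generator $\hat L\in N\mathfrak K$, obtained from $L$ by replacing $G$ with a symmetric Hermitian $\hat G$, with the following properties.*

*(a) The operator $(G-\hat G)\operatorname{Op}(\chi)$ is negligible if $\chi$ is supported in $\mathcal U$.*

*(b) The symbol $b\cdot\nabla$ of $\hat L$ satisfies $b\cdot\nabla f\le-c|\nabla f|^2$ and $|b|\le C|\nabla f|$ on $\mathcal U$. At a point of order $2$, the eigenvalues of $Db$ have negative real parts. Near a point of order $k\ge3$, there are smooth coordinates in which the flow of $b$ is*
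$$\dot x=-u(x)x^{k-1},\qquad\dot y=B(x,y)y,\qquad\text{with }\ u(0)=1,\quad B+B^{\mathsf T}\le-c.\tag{3.5}$$

*(c) Suppose that $Z$ contains all stationary points. There is a smooth $\tilde f$, equal to $f$ near $Z$ and arbitrarily close to $f$ on $\Omega$, with no other stationary point in $\Omega$, such that*
$$L\operatorname{Op}(\tilde f)\le-c\operatorname{Op}(|\nabla\tilde f|^2)+O(1/N).\tag{3.6}$$

For a real polynomial $g$, call a symmetric $\omega\ge0$ with $\operatorname{tr}\omega\le1$ *trapped in $\{g<0\}$* if
$$\operatorname{tr}\big(\omega_t\mathbf 1\{\operatorname{Op}g\ge0\}\big)\le e^{-cN}\qquad\text{for all }t\le e^{cN}.$$

**Lemma 3.6.** *Suppose that $g\ne0$ on $\{f\le c_0\}$, and that $g(m)<0$ and $f(m)<c_0$. Then every symmetric state $\omega$ is within $O(v_m(\omega))$ in trace norm of an operator trapped in $\{g<0\}$.*

*Proof.* Write $\approx$ for equality up to $e^{-\Omega(N)}$. Choose $a,\varepsilon>0$ with $f>c_0+10\varepsilon$ on $\{|g|\le3a\}$. Let $s$ be a unitarily invariant polynomial within $\varepsilon$ of the entropy on $\Omega$. Put
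$$\Phi=\mathcal H/N-\operatorname{Op}(s),\qquad\Pi_j=\mathbf 1\{\Phi\le c_0+j\varepsilon\},\qquad A=\operatorname{Op}g,\qquad R=\mathbf 1\{A<0\}.$$
Note that $\Phi$ commutes with $\mathcal H$.

We use the Schur-Weyl decomposition. There are polynomially many Young diagrams $\lambda$, and the corresponding representations of $U(q)$ have polynomial dimension. Their multiplicities are $\exp(-\sum_j\lambda_j\log(\lambda_j/N)+O(\log N))$. Evaluation on a highest weight vector shows that $\operatorname{Op}(s)$ acts on the block $\lambda$ as $s(\lambda/N)+o(1)$. Thus, for every symmetric state $\omega$,
$$\omega\le e^{2\varepsilon N}e^{-N\operatorname{Op}(s)},\qquad\operatorname{tr}e^{-N\operatorname{Op}(s)}\le e^{2\varepsilon N}.\tag{3.7}$$
If $\omega$ is supported on $\Pi_2$, then $\omega\le e^{N(c_0+4\varepsilon)}e^{-\mathcal H}$. The dynamics preserves this inequality. By (3.7),
$$\operatorname{tr}\omega_t(1-\Pi_7)\le e^{-\varepsilon N}\qquad\text{for all }t.\tag{3.8}$$

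It remains to control tunneling. Let $B$ be a one-site operator or a polynomial in $M$. Counting terms gives $\|\operatorname{ad}_{NA}^jB\|\le C^{j+1}j!$. So $e^{\theta NA}Be^{-\theta NA}$ is bounded for small $|\theta|$, as in [2]. If $Q_j=\mathbf 1\{j\le NA<j+1\}$, it follows that for some $\theta>0$,
$$\|Q_jBQ_l\|\lesssim e^{-\theta|j-l|}.\tag{3.9}$$
The same argument with $\Phi$ in place of $A$ gives $(1-\Pi_8)\sigma_i^a\Pi_7\approx0$.

We next use an Agmon estimate. Let $\psi$ be a unit eigenvector of $\Phi$ with eigenvalue $E\le c_0+8\varepsilon$. Let $w=\sum_jw_jQ_j$, where $w_j=e^{\theta'(2aN-|j|-2)_+}-1$. By Lemma 3.1(b), (3.9) and Schur's test,
$$\frac\varepsilon2\|w\psi\|^2\le\langle w\psi,(\Phi-E)w\psi\rangle=-\frac12\sum_{j,l}(w_j-w_l)^2\langle Q_j\psi,\Phi Q_l\psi\rangle\le C\theta'^2\|(w+1)\psi\|^2.$$
For small $\theta'>0$, this gives $\|w\psi\|\lesssim1$. Since $\Phi$ has polynomially many distinct eigenvalues, $\mathbf 1\{|A|\le a\}\Pi_8\approx0$.

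Together with (3.9), this shows that $[R,B]\Pi_8\approx0$ for $B=\sigma_i^a,\mathcal H,\Phi$. Consequently,
$$\|(R(t)-R)\Pi_8\|+\|[R,\sigma_i^a(t)]\Pi_7\|\le(1+|t|)e^{-\Omega(N)}.$$
By (3.2), $\Pi_7(LR)\Pi_7\approx0$. Also $(1-\Pi_2)R\Pi_1\approx0$, because $[R,\Phi]\Pi_1\approx0$ and the two spectral ranges are separated by $\varepsilon$.

Take $\omega'=R\Pi_1\omega\Pi_1R$. It satisfies (3.8) up to an exponentially small error. Hence $\frac d{dt}\operatorname{tr}\omega_t'R\approx0$, and $\omega'$ is trapped. Finally, by Lemma 3.1(b),
$$\|\omega-\omega'\|_{\rm tr}^2\lesssim\operatorname{tr}\omega(1-R)+\operatorname{tr}\omega(1-\Pi_1)\lesssim v_m(\omega)^2.\qquad∎$$

For the rest of this subsection, $m_*\in Z$ is the unique global maximizer, and $v=v_{m_*}$. *Trapped* will mean trapped in a sufficiently small ball about $m_*$. By Lemmas 3.1(c) and 3.5(a), we may replace $L$ by $\hat L$ on trapped operators, and symbol inequalities need only hold near this ball.

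The following gradient estimate is the main step.

**Lemma 3.7.** *There is a completely positive contraction semigroup $\tilde P_t$ such that $P_t^*\omega-\tilde P_t^*\omega$ is negligible for trapped $\omega$ and $t\le N$. For symmetric $X$ with $\|X\|\le1$ and $2\le t\le cN$,*
$$\|\tilde P_tX\|_1+N^{-1/2}\|\tilde P_tX\|_2\lesssim\sqrt{N/t}.$$
*If $m_*$ has order $2$, the right side can be replaced by $\sqrt Ne^{-ct}+1$.*

*Proof.* Let $\tilde P_t$ have generator $\tilde L=\hat L-\frac12\{W,\cdot\}$, where $W=\operatorname{Op}(w)^2$. The real function $w$ is chosen in Step 2 and vanishes near the trapping ball. The first assertion is then Duhamel's formula. Write $X_t=\tilde P_tX$. We have
$$\tilde L|Y|^2=(\tilde LY)^\dagger Y+Y^\dagger\tilde LY+\Gamma(Y)+Y^\dagger WY.\tag{3.10}$$
Differentiating $\tilde P_{t-s}|X_s|^2$ in $s$ therefore gives
$$\int_0^t\tilde P_{t-s}\Gamma(X_s)\,ds\le1.\tag{3.11}$$

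*Step 1: short times.* Since $[d_\alpha,\tilde L]$ is first-order,
$$d_\alpha X_t=\tilde P_{t-s}d_\alpha X_s+O\Big(\int_s^t\|X_{s'}\|_1ds'\Big).$$
Apply the Kadison-Schwarz inequality and the first bound in (3.3). Averaging over $s\in[t/2,t]$ and using (3.11), we get, for $t\le1$,
$$\|X_t\|_1^2\le C_\varepsilon N/t+C(\varepsilon^2+t^2)\sup_{t/2\le s\le t}\|X_s\|_1^2.$$
Multiply by $t$ and take a supremum over a short interval. The last term is absorbed. By the semigroup property, this proves the case $j=0$ of
$$\|\tilde P_tY\|_{j+1}\lesssim\sqrt{N/t}\,\|Y\|_j,\qquad t\le1,\quad j=0,1,2.\tag{3.12}$$
For a word $d$ of length $j$ in the $d_\alpha$, Lemma 3.2 gives $\|[d,\tilde L]Y\|\lesssim\|Y\|_j$. So $\|\tilde P_tY\|_j\lesssim\|Y\|_j$ by Gronwall's inequality. The other cases of (3.12) follow by applying the case $j=0$ to
$$d\tilde P_tY=\tilde P_tdY+\int_0^t\tilde P_{t-s}[d,\tilde L]\tilde P_sY\,ds.$$

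*Step 2: a frame that does not expand.* Let $e_1,\dots,e_n$ be a frame of vector fields near $\Omega$, and let $e_0$ be the identity operator. Define a matrix function $\mathsf c$ by
$$[e_j,\ b\cdot\nabla-w^2]=\sum_{l=0}^n\mathsf c_{jl}e_l.$$
If $m_*$ has order at least $4$, choose the frame to agree near $m_*$ with the coordinate fields of (3.5). The order is even, so $\partial_x\dot x\le0$. The mixed entries of $\mathsf c$ are $O(|y|)$, and $|y|\lesssim|b|\lesssim|\nabla f|$. Thus $\mathsf c+\mathsf c^{\mathsf T}\le C|\nabla f|^2$ near $m_*$. If the order is $2$, use linear coordinates in which $Db$ has negative definite symmetric part.

Take $w$ to be a large constant outside a compact subset of a small sublevel set $\{f<f(m_*)+\delta\}\subset\mathcal U$, and zero near $m_*$. Let $\vartheta$ have positive derivative below $f(m_*)+\delta$ and be constant above this level. Multiplying all $e_j$ by $e^{-R\vartheta(f)}$ adds $R\vartheta'(f)\,b\cdot\nabla f$ to the diagonal of $\mathsf c$. For large $R$, Lemma 3.5(b) now gives, near $\Omega$,
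$$\mathsf c+\mathsf c^{\mathsf T}-w^2\le-\lambda\operatorname{diag}(0,1,\dots,1).\tag{3.13}$$
Here $\lambda\ge0$, and $\lambda>0$ if $m_*$ has order $2$.

*Step 3: the differential inequality.* Quantize the coefficients of $e_j$ to obtain first-order operators $\mathcal D_j=\sum_{b=0}^n\operatorname{Op}(e_{jb})\partial_b$, with $\partial_0$ the identity. The operator matrix $(\operatorname{Op}(e_{jb}))$ has a bounded inverse. Put
$$Y_j=\mathcal D_jX_t,\qquad Q_t=\sum_j|Y_j|^2,\qquad\Lambda_t=\|X_t\|_1+\|X_t\|_3/N.$$
For $t\ge2$, (3.12) gives $\Lambda_t\lesssim\|X_{t-1}\|_1\lesssim\sqrt N$ and $\|X_t\|_2\lesssim N$. By (3.1), $\|X_t\|_1^2\lesssim\|Q_t\|+1$.

Applying (3.1) to $[\mathcal D_j,\tilde L]$ gives
$$(\partial_t-\tilde L)Y_j=\sum_l\operatorname{Op}(\mathsf c_{jl})Y_l+E_j,\qquad E_j=\frac1N\sum C_{\alpha\alpha'}d_\alpha d_{\alpha'}X_t+O(\Lambda_t/N).$$
Up to $O(\Lambda_t)$, each $d_\alpha d_{\alpha'}X_t$ is a combination of the $d_{\alpha'}Y_l$ with bounded left coefficients. To see this, apply (3.1) to $d_\alpha$, commute $\partial_b$ with $d_{\alpha'}$, and invert $(\operatorname{Op}(e_{jb}))$. The second bound in (3.3) then gives
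$$|E_j|^2\lesssim N^{-1}\sum_l\Gamma(Y_l)+N^{-2}\Lambda_t^2.$$
By the Cauchy-Schwarz inequality,
$$\sum_j(Y_j^\dagger E_j+E_j^\dagger Y_j)\le\sum_l\Gamma(Y_l)+C\Lambda_t^2/N.$$
The terms $\Gamma(Y_l)$ cancel against those in (3.10). Using (3.13) and Lemma 3.1(b), we conclude that
$$(\partial_t-\tilde L)Q_t\le-\lambda Q_t+C\lambda+C\Lambda_t^2/N.\tag{3.14}$$

*Step 4: integration.* If $\lambda>0$, then (3.14) gives $\|Q_t\|\lesssim Ne^{-\lambda t}+1$. If $\lambda=0$, it gives, for $t\ge4$ and $t/2\le s\le t$,
$$Q_t\le\tilde P_{t-s}Q_s+\frac{Ct}N\sup_{[t/2,t]}\Lambda^2.$$
By (3.3), $Q_s\lesssim N\Gamma(X_s)+1$. Averaging in $s$ and using (3.11), we obtain, for $4\le t\le N$,
$$\|X_t\|_1^2\lesssim\frac Nt+\frac tN\sup_{t/2-1\le s\le t}\|X_s\|_1^2.$$
Hence $\sup_{1\le t\le cN}t\|X_t\|_1^2\lesssim N$ for small $c$. In both cases, the bound on $\|X_t\|_2$ follows from (3.12). ∎

We record two consequences when $m_*$ has order $2$. First, Lemmas 3.2(d), 3.6 and 3.7 show that symmetric states $\omega,\omega'$ with $v(\omega),v(\omega')\lesssim N^{-1/2}$ satisfy
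$$\|\omega_t-\omega_t'\|_{\rm tr}\lesssim e^{-ct}+N^{-1/2}.\tag{3.15}$$
This holds for all $t\ge0$, since the left side is nonincreasing. Second, $b\cdot\nabla f\le-c(f-f(m_*))$ near $m_*$. By Gronwall's inequality,
$$v(\omega_t)\lesssim N^{-1/2}\qquad\text{for trapped }\omega\text{ and }C\log N\le t\le N.\tag{3.16}$$

### 3.3. Proof of Theorem 2.1 for locally regular $F$

Here $|\nabla\tilde f|^2$, $\tilde f-\tilde f(m_*)$ and $|m-m_*|^2$ are comparable near $\Omega$. By (3.6), every symmetric state satisfies $v(\omega_t)\lesssim N^{-1/2}$ for $t\ge C\log N$. Combining this with (3.15) and Lemma 3.4 gives
$$\sup_\omega\|\omega_t-\rho\|_{\rm tr}\lesssim N^{-1/2}\qquad\text{at }t=C'\log N.$$
This proves the upper bound. Testing it on an eigenvector of $L$ bounds the spectral gap from below.

For the lower bound, fix $m\ne m_*$ close to $m_*$, and let $m(t)$ be its trajectory under $b$. Then $|m(t)-m_*|\gtrsim e^{-Ct}$. Replace $m^{\otimes N}$ by a trapped $\omega$ at distance $O(N^{-1/2})$. Since $b$ is Lipschitz, Lemma 3.2(c) and Gronwall's inequality give
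$$\operatorname{tr}(\omega_t|M-m(t)|^2)\lesssim e^{Ct}N^{-1/2}.$$
The same holds for the start $m_*^{\otimes N}$ and its constant trajectory. At $t=c\log N$, with $c$ small, Chebyshev's inequality shows that a component of $M$ distinguishes the two evolved states with probability $1-o(1)$. One of them is therefore at trace distance at least $\frac12-o(1)$ from $\rho$. ∎

### 3.4. Proof of Theorem 2.1 for locally critical $F$

Split a disconnected set $\{f\le c_0\}$ into two nonempty disjoint compact sets. Choose a polynomial $g$ that is negative on the first and positive on the second, and choose points $m,m'$ in the two sets. After slightly increasing $c_0$, Lemma 3.6 applies to $(g,m)$ and to $(-g,m')$. Hence $\mathbf 1\{\operatorname{Op}g<0\}$ distinguishes the evolutions of $m^{\otimes N}$ and $m'^{\otimes N}$ with probability $1-o(1)$ until time $e^{cN}$. ∎

### 3.5. Proof of Theorem 2.1 for $k$-special $F$

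We begin with an Itô formula near a stationary point of order $k\ge3$. Put
$$\ell=N^{-1/k},\qquad\tau=N\ell^2=N^{1-2/k}.$$
Extend the functions $x,y,u$ of (3.5) smoothly, with $\frac12\le u\le2$. Let $\chi=\chi_1(x)\chi_2(|y|^2)$ be a cutoff supported in the coordinate neighborhood and equal to $1$ near the point, with $\chi_2$ nonincreasing. Define
$$A=\operatorname{Op}(x),\qquad S=A/\ell,\qquad\Xi=\operatorname{Op}(\chi),\qquad\mathsf a=\tfrac12N\Gamma(A).$$

**Lemma 3.8.** *Let $\Psi$ be real and bounded, with all derivatives of positive order in $L^2(\mathbb R)$. Then*
$$\tau L(\Xi\Psi(S)\Xi)=\Xi(\mathcal A\Psi)\Xi+\tau\{\operatorname{Op}(\chi\,b\cdot\nabla\chi),\Psi(S)\}+o(1),\tag{3.17}$$
*where $\mathcal A\Psi=-u(A)S^{k-1}\Psi'(S)+\frac12\{\mathsf a,\Psi''(S)\}$.*

*Proof.* Let $\mathcal M$ be left multiplication by $A$. Expand $e^{-i\theta\mathcal M}\hat Le^{i\theta\mathcal M}$ in commutators and apply it to $1$. Lemma 3.2(b) gives
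$$\hat Le^{i\theta A}=e^{i\theta A}\Big(i\theta\hat LA-\frac{\theta^2}2\big(\Gamma(A)+[\hat LA,A]\big)\Big)+O(|\theta|^3N^{-2}).$$
It also shows that $\mathsf a$ is smooth and that $\|d_\alpha e^{i\theta A}\|\lesssim|\theta|$. So $\|\Psi(S)\|_1\lesssim\ell^{-1}$. In particular, $\Psi(S)$ commutes with smooth observables up to $O(1/(N\ell))=o(1/\tau)$. The same holds for $\Psi''(S)$.

Now use Fourier inversion and take Hermitian parts. The term containing $[\hat LA,A]$ contributes $o(1/\tau)$, and
$$\tau\hat L\Psi(S)=\tfrac12N\ell\{\hat LA,\Psi'(S)\}+\tfrac12\{\mathsf a,\Psi''(S)\}+o(1).$$
By (3.5), $\Xi\hat LA=-\Xi u(A)A^{k-1}+O(1/N)$, and $N\ell^k=1$. Finally, Lemma 3.2(b) gives the Leibniz rule for $\hat L(\Xi\Psi(S)\Xi)$ with error $O(\|\Psi(S)\|_1/N)$. Lemma 3.5(a) lets us replace $\hat L$ by $L$. ∎

By (3.3), the symbol of $\mathsf a$ lies in an interval $[c,C]\subset(0,\infty)$ on the support of $\chi$. Modulo sequences tending to zero in norm, the smooth observables and the functions of $S$ that are continuous on $[-\infty,\infty]$ generate a commutative $C^*$-algebra. For the functions $\Psi$ below, we may therefore bound $\Xi(\mathcal A\Psi)\Xi$, up to $o(1)$, by bounding the scalar expression
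$$-us^{k-1}\Psi'(s)+a\Psi''(s),\qquad u\in[\tfrac12,2],\quad a\in[c,C].\tag{3.18}$$

**Lower bound.** Work at a point of the largest order. Take bump functions $0\le\psi_\pm\le1$ with disjoint supports, equal to $1$ near $\pm2$, and put $\Psi_\pm=\psi_\pm^2$. The first term on the right of (3.17) is bounded. The second equals
$$2\tau\,\psi_\pm(S)\operatorname{Op}(\chi\,b\cdot\nabla\chi)\,\psi_\pm(S)+o(1).$$
For small $|x|$, (3.5) gives $\chi\,b\cdot\nabla\chi\ge0$. We may insert a fixed cutoff function of $A$ on both sides, so Lemma 3.1(b) bounds this term below by $-o(1)$. Hence
$$L(\Xi\Psi_\pm(S)\Xi)\ge-C/\tau.$$
In the product states at $(x,y)=(\pm2\ell,0)$, the respective expectations of $\Xi\Psi_\pm(S)\Xi$ are $1-o(1)$. They remain at least $1-Ct/\tau-o(1)$. These two positive observables have sum at most $1+o(1)$. It follows that $t_{\rm mix}(\epsilon)\ge c_\epsilon\tau$.

**Upper bound.** We first pass the inflection points, and then mix near $m_*$.

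*Step 1.* At a point of odd order $k$, choose $\Psi'(s)=(1+(s+R)^2)^{-(k-1)/2}$. For large $R$, (3.18) is at most a negative constant. Indeed, the first term dominates for $s\le-R/2$. For $s\ge-R/2$, the second term is negative, while the first is nonpositive and tends to $-u$.

The function $\chi\,b\cdot\nabla\chi$ is supported away from all stationary points. Let $\zeta$ be a cutoff with the same property, equal to $1$ on its support. Up to $o(1)$, the anticommutator term in (3.17) is unchanged when multiplied on both sides by $\operatorname{Op}(\zeta)$. It is thus at most $C\tau\operatorname{Op}(|\nabla\tilde f|^2)+o(1)$. For symmetric $\omega$ and $T\le N$, integrating (3.6) and (3.17) gives
$$\int_0^T\operatorname{tr}\omega_t\operatorname{Op}(|\nabla\tilde f|^2)\,dt\lesssim1,\qquad\int_0^T\operatorname{tr}\omega_t\Xi^2\,dt\lesssim\tau+o(T).$$
Let $\bar\tau$ be the largest time scale $\tau$ among all stationary points. For each $\delta>0$, we have $|m-m_*|^2\le\delta^2+C_\delta|\nabla\tilde f|^2+C\sum\chi^2$, with the sum over the inflection points. So $v(\omega_t)\le2\delta$ at some time $t\le C_\delta\bar\tau$. By Lemma 3.6, the state at time $T_1=C_\delta\bar\tau$ is within $O(\delta)$ of a trapped operator $\omega'$.

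If $m_*$ has order $2$, then (3.15), (3.16) and Lemma 3.4 finish the proof.

*Step 2.* Otherwise, let $k\ge4$, $\ell$ and $\tau$ refer to $m_*$. Choose the trapping ball inside $\{\chi=1\}$, so that the cutoffs in (3.17) can be ignored. For small $\eta>0$, let
$$\Psi_0(s)=e^{-1/(\eta^2-s^2)}\mathbf 1\{|s|<\eta\},\qquad\Psi_1'(s)=s(s^2+\eta^2/4)^{-k/2}.$$
For $\Psi_1$, the expression (3.18) is at most $-c_\eta+C_\eta\Psi_0$. Therefore $\operatorname{tr}\omega_t'\Psi_0(S)$ exceeds a positive constant at some time before $T_2=C_\eta'\tau$. For $\Psi_0$, the expression is at least $-C_\eta\Psi_0$. Gronwall's inequality then gives
$$\operatorname{tr}\omega'_{T_2}\Psi_0(S)\ge c_\eta'>0,\tag{3.19}$$
with a constant independent of small $\delta$. By (3.5), we also have $\operatorname{tr}\omega'_{T_2}\operatorname{Op}(|y|^2)\lesssim1/N$.

Put $O=\sqrt{\Psi_0}(S)$, and let $\omega''$ be the normalization of $O\omega'_{T_2}O$. Near the ball, $m-m_*$ is a smooth combination of $x$ and $y$. Moreover, $O$ commutes with smooth observables up to $o(\ell)$. Hence $v(\omega'')\le(C\eta+o(1))\ell$.

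*Step 3.* Let $0\le X\le1$ be symmetric, and put $Y=\tilde P_\tau X\ge0$. By Lemmas 3.6 and 3.7, $\operatorname{tr}(m_*^{\otimes N}\tilde P_\tau1)=1-o(1)$. Replacing $X$ by $1-X$ if necessary, we may assume that $\check Y(m_*)\ge\frac12-o(1)$.

Lemma 3.7 gives $\|Y\|_1\lesssim\ell^{-1}$ and $\|Y\|_2=o(N)$. By Lemma 3.2(d), we can fix $\eta$ so small that $\operatorname{tr}\omega''Y\ge\frac14$. Also $\|[O,Y]\|\lesssim1/(N\ell^2)$, so $Y\ge OYO-o(1)$. Using (3.19), we obtain, for every symmetric state $\omega$,
$$\operatorname{tr}(\omega P_{T_1+T_2+\tau}X)\ge c_\eta'/4-O(\delta)-o(1).$$
Fix $\delta$ small. Then $P_{T_1+T_2+\tau}$ contracts the spectral diameter of symmetric Hermitian operators by a fixed factor less than one. Iteration and Lemma 3.4 give $t_{\rm mix}(\epsilon)\lesssim_\epsilon\bar\tau$. ∎

## 4. Proof of Theorem 2.3

Take $Z=\{m_*\}$ in Lemma 3.5. The proofs of (3.15) and (3.16) do not use part (c) of that lemma, so both estimates apply.

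The Gibbs variational principle gives $\operatorname{tr}e^{-\mathcal H}\ge e^{-Nf(m_*)-O(1)}$. By (3.7), for every $\varepsilon>0$ and the corresponding $\Phi$,
$$\operatorname{tr}\big(\rho\,\mathbf 1\{\Phi>f(m_*)+3\varepsilon\}\big)\lesssim e^{-\varepsilon N}.$$
Since the global maximizer is unique, Lemma 3.1(b) implies that $v(\rho)\to0$.

By Lemma 3.6, $\rho$ is within $o(1)$ of a trapped operator. Evolve this operator for time $C\log N$ and normalize it. By stationarity of $\rho$ and (3.16), the resulting state $\omega'$ satisfies $\|\omega'-\rho\|_{\rm tr}=o(1)$ and $v(\omega')\lesssim N^{-1/2}$. Now apply (3.15) to $m_*^{\otimes N}$ and $\omega'$. ∎

## 5. Discussion

We have identified the mixing phase of the quantum Glauber dynamics at every parameter value of the transverse-field $p$-spin model. Counted in updates, the orders $k=2,3,4$ give $N\log N$, $N^{4/3}$ and $N^{3/2}$. Thus the principle of [16], that local rather than global maximizers govern mixing, remains valid for these noncommuting Hamiltonians.

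Some questions remain. For general $F$, our three classes are not exhaustive. For example, they omit a unique local maximizer accompanied by nondegenerate saddles. We have treated only the Gaussian weights of [7], and have not proved cutoff in the locally regular phase. We also do not identify the exponential rate in the locally critical phase, where tunneling may compete with thermal activation.

## Appendix A. Geometry of the Mixing Phases

We prove Corollary 2.2. For fixed $m_z=x$, the function $H$ has negative definite Hessian in $(m_x,m_y)$. By Legendre duality, its maximum over these variables is $H_{\beta,h,\gamma,p}(x)+\log2$. The maximizers form the curve
$$m(u)=\frac{\tanh E}E(\gamma,0,u),\qquad E=\sqrt{u^2+\gamma^2}.$$
The function $H_{\beta,h,\gamma,p}$ is analytic, and its derivative tends to $\mp\infty$ at $\pm1$. So it has finitely many stationary points, each of finite order. If it has several local maximizers, then $F$ is locally critical.

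Otherwise, it has one stationary point of even order, and all the others have odd order. By the Morse lemma with parameters, the corresponding points of $H$ have the same orders.

It remains to check admissibility at a point of odd order. There, the Hessian of $H$ is negative semidefinite, with kernel spanned by $m'(u)$. If $u\ne0$, this vector is transverse to the sphere $|m|=\tanh E$, which is the unitary orbit. The point is therefore admissible. The case $u=0$ does not occur. Indeed, a stationary point at $x=0$ requires $h=0$. It has order $2$ if $p\ge3$, and even order by symmetry if $p=2$.

Finally, let $p=2$ and $h=0$. The stationary equation is $x=2\beta x\tanh(E)/E$, with $E^2=4\beta^2x^2+\gamma^2$. The function $\tanh(E)/E$ has negative derivative with respect to $E^2$. Hence $0$ is the only stationary point when $2\beta\tanh(\gamma)/\gamma\le1$. Its order is $2$ below the threshold and $4$ at the threshold. Above the threshold, there are two local maximizers. ∎

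## Appendix B. Proof of Lemma 3.5

*Step 1: construction of $\hat G$.* The precession $m_t$ of Lemma 3.1(d) conserves $f$ and the spectrum of $m$. Let $\bar m\in Z$. By admissibility, no point of a small sphere about $\bar m$ has both the spectrum of $\bar m$ and $f\le f(\bar m)$. So $\bar m$ has arbitrarily small invariant neighborhoods.

In the interior of $\Omega$, the precession has the form $\dot m=\mathcal J(m)\nabla f(m)$, with $\mathcal J$ antisymmetric. Since $\nabla^2f(\bar m)\ge0$, its linearization at $\bar m$ has purely imaginary spectrum. For any $\varepsilon>0$, on a sufficiently small invariant neighborhood we thus have
$$|D_mm_t|\lesssim e^{\varepsilon|t|},\qquad|\nabla f(m_t)|\lesssim e^{\varepsilon|t|}|\nabla f(m)|.\tag{B.1}$$
For symbols supported there, the proof of Lemma 3.1(d) gives bounds $O(e^{|t|/2})$ if $\varepsilon$ is small.

The formula for $\alpha$ shows that
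$$G=N\int\varphi_1(t)B(t)\,dt,\qquad B=\frac1N\sum_{i,a}\int\varphi_2(s)\sigma_i^a(-s)\sigma_i^a(s)\,ds.$$
Here $\varphi_2$ is a complex Gaussian, so $B$ is smooth; it is also Hermitian. The real function $\varphi_1$ has Fourier transform $\frac i2\tanh(\nu/4)e^{-\nu^2/8}$, so $|\varphi_1(t)|\lesssim e^{-|t|}$.

Let $\chi_0$ be a cutoff supported in the neighborhoods above, and equal to $1$ near the closure of a smaller invariant neighborhood $\mathcal U$ of $Z$. Put $B_1=\operatorname{Op}(\chi_0)B\operatorname{Op}(\chi_0)$ and
$$\hat G=N\int_{|t|\le T}\varphi_1(t)B(t)\,dt+N\int_{|t|>T}\varphi_1(t)B_1(t)\,dt,$$
where $T$ is a large constant. Then $\hat G/N$ is smooth. The jump terms have Gaussian time kernels, so $\hat L\in N\mathfrak K$.

If $\chi$ is supported in $\mathcal U$, so is the entire expansion of $\operatorname{Op}(\chi)(-t)$. Hence $(B-B_1)(t)\operatorname{Op}(\chi)=O(e^{|t|/2}N^{-K})$. This proves (a).

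*Step 2: entropy production.* Choose a smooth concave $\eta$ that equals $-x\log x$ on $[\delta/2,2]$ and satisfies $\eta'\le-\log x-1$ on $(0,\delta]$. Put $\tilde f=-F-\operatorname{tr}\eta(m)$. It tends uniformly to $f$ as $\delta\to0$. By unitary invariance, $\operatorname{Op}(\operatorname{tr}\eta)$ commutes with every symmetric operator.

For a smooth $\phi$, let $y_\phi^a(t)$ be the matrix symbol of $[N\operatorname{Op}\phi,\sigma_i^a(t)]$ at $m$. For $\phi=\tilde f$, this commutator is bounded uniformly in $t$ and $N$. Its symbol is
$$y^a(t)=U_t^\dagger[\tilde f'(m_t),\sigma^a]U_t.$$
Work in an eigenbasis of $m$, with eigenvalues $\lambda_j$. Let hats denote Fourier transforms in time, and let $\hat\sigma^a$ refer to $U_t^\dagger\sigma^aU_t$. Taking symbols in (3.2) gives
$$\mathcal B_\phi(m)=\sum_{a,j,l}\iint\kappa(\nu,\nu')\big(e^{-\nu/2}\lambda_l-e^{\nu/2}\lambda_j\big)\overline{\hat\sigma^a_{jl}(\nu)}\,\hat y^a_{\phi,jl}(\nu')\,d\nu\,d\nu'.\tag{B.2}$$
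This expression is read as the corresponding double integral in time. On $\mathcal U$, it converges absolutely by (B.1), and equals $b\cdot\nabla\phi$. For $\phi=\tilde f$, it converges on all of $\Omega$ to a continuous function. By dominated convergence, this function is $\lim_N\operatorname{tr}(m^{\otimes N}L\operatorname{Op}\tilde f)$.

Suppose first that all $\lambda_j\ge\delta$. Put $x=\nu+\log(\lambda_j/\lambda_l)$, and define $x'$ in the same way from $\nu'$. The equation for $U_t$ gives $\hat y^a_{jl}=x\hat\sigma^a_{jl}$. With $s(x)=\sinh(x/2)/x$, formula (B.2) becomes
$$\mathcal B_\phi=-2\sum_{a,j,l}\sqrt{\lambda_j\lambda_l}\iint\kappa(\nu,\nu')\,s(x)\,\overline{\hat y^a_{jl}(\nu)}\,\hat y^a_{\phi,jl}(\nu')\,d\nu\,d\nu'.\tag{B.3}$$
Together with (B.1), this proves $|b|\lesssim|\nabla f|$ on $\mathcal U$.

For $\phi=\tilde f$ the result is real, so we may symmetrize the kernel. Up to a positive constant, $\kappa\cdot(s(x)+s(x'))$ equals
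$$e^{-(\nu^2+\nu'^2)/8}\int_{-1/2}^{1/2}e^{\theta(x+x')/2}\,e^{-(\nu-\nu')^2/16}\,\frac{\cosh(\theta(\nu-\nu')/2)}{\cosh((\nu-\nu')/4)}\,d\theta.$$
The ratio of hyperbolic cosines is a positive definite function for $|\theta|\le\frac12$. Its product with the preceding Gaussian is therefore the Fourier transform of a strictly positive density $\pi_\theta$. If $\psi_\theta$ is the Gaussian with Fourier multiplier $e^{\theta\nu/2-\nu^2/8}$, we obtain
$$-\mathcal B_{\tilde f}(m)\asymp\sum_a\int_{-1/2}^{1/2}\int\pi_\theta(t)\,\|(\psi_\theta*y^a)(t)\|_{\rm HS}^2\,dt\,d\theta.\tag{B.4}$$
The functions $y^a/|\nabla f(m)|$ and their derivatives are $O(e^{C|t|})$, and $\sum_a\|y^a(0)\|\asymp|\nabla f(m)|$. Gaussian convolution is injective on functions of exponential growth. The Arzelà-Ascoli theorem and Fatou's lemma thus bound (B.4) below by $c|\nabla f(m)|^2$.

Suppose next that some $\lambda_j\le\delta$. The contribution of $F$ to $\mathcal B_{\tilde f}$ is bounded independently of $\delta$. That of $-\operatorname{tr}\eta$ is
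$$-\sum_{j,l}W_{jl}\lambda_l\big(\eta'(\lambda_j)-\eta'(\lambda_l)\big),\qquad W_{jl}=\sum_a\int|J^a_{jl}(E)|^2dE,$$
where $J^a$ now denotes the symbol of the jump. The construction of $\sigma^{a,\varepsilon}$ shows that $c\le W_{jl}\le C$ for $j\ne l$. Every summand is at least $-C$. The one with $\lambda_j$ smallest and $\lambda_l$ largest is at least $c\log(1/(q\delta))$. So $\mathcal B_{\tilde f}\le-1$ in this region for small $\delta$. In particular, $\nabla\tilde f\ne0$ there, since otherwise $y^a\equiv0$. We have shown that
$$\mathcal B_{\tilde f}\le-c|\nabla\tilde f|^2\qquad\text{on }\Omega.\tag{B.5}$$

*Step 3: proof of (c).* Put $\Delta=(L-\hat L)\operatorname{Op}\tilde f=iN^{-1}[G-\hat G,\mathcal H]$. Since $[\mathcal H,B-B_1]$ is bounded, $\|\Delta\|\lesssim e^{-T}$. Hence $b\cdot\nabla\tilde f$ is within $O(e^{-T})$ of $\mathcal B_{\tilde f}$, and the two agree on $\mathcal U$.

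Let $\zeta$ vanish near $Z$, with $1-\zeta$ supported in $\mathcal U$. By (a), $\Delta=\operatorname{Op}(\zeta)\Delta\operatorname{Op}(\zeta)$ up to a negligible error. Therefore
$$L\operatorname{Op}\tilde f\le\operatorname{Op}(b\cdot\nabla\tilde f+Ce^{-T}\zeta^2)+O(1/N).$$
For large $T$, (B.5) and Lemma 3.1(b) give (3.6). The required symbol inequality is strict on $\partial\Omega$, so it holds near $\Omega$.

*Step 4: the normal form.* Let $\mathsf K=\nabla^2f(\bar m)$ and $\mathsf B=Db(\bar m)$. The inequalities already proved give
$$|\mathsf Bz|\lesssim|\mathsf Kz|,\qquad\langle\mathsf Bz,\mathsf Kz\rangle\le-c|\mathsf Kz|^2.$$
So $\mathsf B$ vanishes on $\ker\mathsf K$. By Lyapunov's criterion, its eigenvalues on the quotient have negative real parts. This settles order $2$.

For $k\ge3$, we use the center manifold reduction theorem [6, Chapter 5]. It states that near an equilibrium with one zero eigenvalue and all other eigenvalues in the open left half-plane, a $C^r$ system can be put in the form $\dot x=\mu(x)$, $\dot y=B(x,y)y$ by a $C^{r-1}$ change of coordinates. A linear change of $y$ gives $B+B^{\mathsf T}\le-c$.

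On the center manifold, our inequalities give $|\mu|\asymp|\nabla f|\asymp|\partial_xf|$, with $\mu\,\partial_xf\le0$. Take coordinates with $f=f(\bar m)+\xi^k+|z|^2$. The center manifold is a graph $z(\xi)$ with $z'(0)=0$, and on it
$$|\xi|^{k-1}+|z|\lesssim|k\xi^{k-1}+2z\cdot z'|.$$
Thus $z=O(|\xi|^{k-1})$. With a suitable orientation, $\mu(x)=-u(x)x^{k-1}$ and $u(0)>0$. Rescaling $x$ gives (3.5). ∎

## Appendix C. Technical Results

**Proof of Lemma 3.1.** (a) For $|\xi|+|\xi'|\le\sqrt N$, the Baker-Campbell-Hausdorff formula on one site gives $e^{i\xi\cdot M}e^{i\xi'\cdot M}=e^{i\zeta\cdot M}$. Here $\zeta-\xi-\xi'$ is a series in $1/N$, without constant term and with polynomial coefficients. All derivatives of $\zeta\mapsto e^{i\zeta\cdot M}$ are bounded uniformly in $N$, and larger frequencies contribute negligibly. Taylor's formula yields
$$\operatorname{Op}(a)\operatorname{Op}(a')=\sum_{j<K}N^{-j}\operatorname{Op}(\mathcal C_j(a,a'))+O(N^{-K}),\tag{C.1}$$
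with bidifferential operators $\mathcal C_j$ and $\mathcal C_0(a,a')=aa'$. This proves (a).

(b) Choose a finite informationally complete measurement $\{E_j\}$ on one site, and vectors $z_j\in\mathbb R^n$ with $\sum_jz_jE_j=\sigma$. The contractions $\sum_je^{i\xi\cdot z_j/N}E_j$ and $e^{i\xi\cdot\sigma/N}$ differ by $O(|\xi|^2/N^2)$. Taking tensor powers and integrating gives
$$\operatorname{Op}(a)=\sum_{j_1,\dots,j_N}a\Big(\frac{z_{j_1}+\dots+z_{j_N}}N\Big)E_{j_1}\otimes\dots\otimes E_{j_N}+O(1/N).$$
This proves the positivity statement, after multiplying $a$ by a cutoff.

By (a), $\frac d{ds}\big(e^{-is\operatorname{Op}a}\operatorname{Op}(e^{isa})\big)=O((1+|s|)^C/N)$. Fourier inversion gives the formula for $\psi(\operatorname{Op}a)$. The last statement follows from $(\operatorname{tr}me^{i\xi\cdot\sigma/N})^N=e^{i\xi\cdot m}+O(|\xi|^2/N)$.

(c) For $E<0$, repeated division by $g-E$ in (C.1) gives $\operatorname{Op}(a)=A_E(\operatorname{Op}g-E)$ up to a uniformly negligible error. Apply this on each of the polynomially many eigenspaces of $\operatorname{Op}g$ with negative eigenvalue.

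(d) This is Egorov's argument. Conjugation by $e^{i\xi\cdot M}$ acts on $\sigma_i^b$ by a rotation of size $O(|\xi|/N)$. Expanding this rotation lets us move any $\operatorname{Op}(a)$ to the right of $\sigma_i^b$. Together with (C.1), this shows that $i[\mathcal H,\cdot]$ acts on the coefficients of $\sum_b\sigma_i^b\operatorname{Op}(r_b)$ as a series $\mathcal T_0+N^{-1}\mathcal T_1+\cdots$ of differential operators.

The leading operator is $\mathcal T_0r=\dot m\cdot\nabla r-i[F'(m),r]$. Its flow is $r\mapsto U_t^\dagger r(m_t)U_t$. Solve the successive inhomogeneous transport equations up to order $K$. Trajectories are bounded, so derivatives of the solutions grow at most exponentially, and supports move with the flow. The exact evolution is isometric, so Duhamel's formula bounds the error by $O(e^{C|t|}N^{-K})$. On an invariant set where (B.1) holds, the variational equations give the same bounds with $C=O(\varepsilon)$. ∎

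**Proof of Lemma 3.2.** (a) Differentiating a homogeneous polynomial $P$ contracts one site against a fixed matrix and multiplies by the degree. Multiplication by $m_a$ tensors with $\sigma^a$ and symmetrizes. These operations have norms $O(N)$ and $O(1)$, respectively. Euler's identity
$$\sum_{a=0}^n\frac{\partial(m_aP)}{\partial m_a}=(\deg P+q^2)P$$
now gives $\|P\|\asymp\max_a\|m_aP\|$. To finish, move all derivatives to the right in a word in the $d_\alpha$.

(b), (c) Let $w=e^{i\xi\cdot\sigma/N}$ and $T^wz=w^{-1}T(wz)$. Then $d(T)(w^{\otimes N}X)=w^{\otimes N}d(T^w)X$. Expanding in $\xi/N$ gives, up to a negligible error,
$$d(T)(\operatorname{Op}(a)X)=\sum_{|\mathbf j|\le K}N^{-|\mathbf j|}\operatorname{Op}(\partial^{\mathbf j}a)\,d(T_{\mathbf j})X,\qquad T_0=T.\tag{C.2}$$
There is a similar formula for right multiplication. Together with (C.1) and $[d(T),d(T')]=d([T,T'])$, this proves $N[\mathfrak K,\mathfrak K]\subset\mathfrak K$. Taking $X=1$ shows that $\mathfrak K$ preserves smooth observables, and that $\partial_b$ acts on symbols by differentiation.

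We claim that each $\mathcal K\in\mathfrak K$ satisfies
$$\mathcal KX=\sum_{l=0}^2N^{-l}\sum A_{\alpha_1\dots\alpha_l}d_{\alpha_1}\cdots d_{\alpha_l}X+O(N^{-3}\|X\|_3),\tag{C.3}$$
with smooth coefficients. The generators of $\mathfrak K$ are bounded, so it suffices to check that they preserve this form. For left multiplication this is clear.

For $N^{-1}d(T)$, use (C.2). Then write each one-site map as a left multiplication plus a map that annihilates $1$.

For right multiplication, write $Yw^{\otimes N}=w^{\otimes N}\exp(d(T_\xi)/N)Y$, where $T_\xi z=-i[\xi\cdot\sigma,z]$. This exponential is an isometry, so Taylor's formula has the required remainder. The claim follows, and so does the rest of (b).

Next, put $E_{ab}=m_a\partial/\partial m_b$. For $b,c\ge1$, we have
$$E_{cb}E_{00}=E_{c0}E_{0b}-E_{cb},\qquad E_{00}=N-\sum_{a\ge1}E_{aa}.$$
Moreover, $E_{c0}$ differs from left multiplication by $NM^c$ by a combination of the $d_\alpha$. Hence
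$$E_{cb}X=M^c\partial_bX+N^{-1}\big(\text{a constant linear combination of the }d_\alpha X\text{ and }d_\alpha d_{\alpha'}X\big).\tag{C.4}$$
Substituting (C.4) into (C.3) for $\mathcal K=\mathcal D/N$ proves (c).

(d) Let $Tz=\operatorname{tr}(mz)1-z$ and $X_s=e^{sd(T)}X$, so that $X_s\to\check X(m)1$ as $s\to\infty$. This semigroup is contractive on any number of sites. Commuting it with $\partial/\partial m_b$, for $b\ge1$, produces a factor $e^{-s}$. By (C.4),
$$d(T)X_s=-\sum_b(M^b-m_b)\partial_bX_s+O(e^{-s}\|X\|_2/N),\qquad\|\partial_bX_s\|\le e^{-s}\|X\|_1.$$
Take the expectation in $\omega$, apply the Cauchy-Schwarz inequality, and integrate over $s\ge0$. ∎
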